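# GLOBAL MINIMIZATION OF NONCONVEX FUNCTIONS BY DAMPED INERTIAL DYNAMICS GOVERNED BY MOREAU ENVELOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider in $\mathbb R^d$ the inertial system with viscous damping $\gamma(t)$ driven by the Moreau envelope of index $\lambda(t)$ of a function $\Phi$. Attouch and Cabot studied it for convex $\Phi$. We assume only that $\Phi$ is proper, lower semicontinuous and bounded from below. For $\gamma(t)=\alpha/t$ and $\lambda(t)=\beta t^2$, the values of the envelope along every trajectory tend to the global infimum. When the infimum is attained, the exact worst-case rate is $t^{-2\theta}$, where $\theta$ is the smaller root of $\beta(\alpha-\theta)(1-\theta)=\theta$. If $\alpha>1$ and some sublevel set above the minimum is bounded, then for almost every initial datum the trajectory approaches the set of global minimizers, and the values converge at the rate $o(1/t^2)$ of the convex theory. The trajectory converges to a single point under an additional, very weak growth condition whose exponent is sharp. We also treat general parameters, and determine which power laws have these minimization properties.

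**Key words:** damped inertial dynamics; global minimization; Hamilton–Jacobi equation; Lyapunov analysis; Moreau envelope; semiconcavity.

**AMS subject classification.** 34A60, 37N40, 49J52, 90C26.

## 1. INTRODUCTION

We work in the Euclidean space $\mathcal H=\mathbb R^d$, under the following standing assumptions:

- $\Phi:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded from below;
- $\gamma:[t_0,+\infty[\to\mathbb R_+$ is continuous;
- $\lambda:[t_0,+\infty[\to\mathbb R_+^*$ is of class $\mathcal C^2$ and nondecreasing.

We write $S=\operatorname{argmin}\Phi$ for the set of global minimizers, which may be empty. The Moreau envelope and the proximal mapping are
$$\Phi_\lambda(x)=\min_{z\in\mathcal H}\Big\{\Phi(z)+\frac{\|x-z\|^2}{2\lambda}\Big\},\qquad P_\lambda(x)=\operatorname*{argmin}_{z\in\mathcal H}\Big\{\Phi(z)+\frac{\|x-z\|^2}{2\lambda}\Big\}.$$
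The Clarke subdifferential of the envelope is $\partial\Phi_\lambda(x)=\frac1\lambda\big(x-\operatorname{co}P_\lambda(x)\big)$, see Appendix A. Our subject is the system
$$(\mathrm{RIGS})_{\gamma,\lambda}\qquad \ddot x(t)+\gamma(t)\dot x(t)+\partial\Phi_{\lambda(t)}(x(t))\ni0,\qquad t\ge t_0 .$$
For convex $\Phi$ this is the Regularized Inertial Gradient System of Attouch and Cabot [3]. We ask whether it still minimizes $\Phi$ when convexity is removed altogether.

### 1.1. Introducing the problem

**1.1.1. The convex case.** For the damping $\alpha/t$, which is associated with Nesterov's method [18], Theorems 5.6 and 5.7 of [3] give the following.

**Theorem** (Attouch and Cabot [3]). *Let $\Phi$ be convex with $S\neq\emptyset$, let $\gamma(t)=\alpha/t$ with $\alpha>3$, and let $\lambda(t)=\mathcal O(t^2)$. Then every trajectory converges to a point of $S$, and*
$$\Phi_{\lambda(t)}(x(t))-\min\Phi=o(1/t^2),\qquad\|\dot x(t)\|=o(1/t).$$

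The proof starts from the identity
$$\frac d{dt}\Big(\frac12\|\dot x\|^2+\Phi_{\lambda}(x)\Big)=-\gamma\|\dot x\|^2-\frac{\dot\lambda}2\|\nabla\Phi_\lambda(x)\|^2 .$$
The last term comes from the Hamilton–Jacobi equation satisfied by the envelope. It is discarded in [3, Proposition 5.3], where convexity does the work. But this term does not depend on convexity, and we shall see that it can take its place.

**1.1.2. The nonconvex case.** At a fixed point $x$, the value $\Phi_\lambda(x)$ tends to $\inf\Phi$ as $\lambda\to+\infty$. Along a trajectory there are two obstructions. First, the influence of a minimizer only reaches a distance of order $\sqrt\lambda$, and the trajectory may outrun it along a valley. Second, when $S\ne\emptyset$, the function $\lambda(\Phi_\lambda-\min\Phi)$ tends to $\frac12\operatorname{dist}(\cdot,S)^2$. The critical points of this function outside $S$ survive the regularization.

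Some of our results use the condition
$$(C)\qquad\text{there exists }\eta>0\text{ such that }\{\Phi\le\inf\Phi+\eta\}\text{ is bounded.}$$
It implies that $S$ is nonempty and compact. For the parameters linked to Nesterov's method, we prove the following.

**Main Theorem.** *Let $\gamma(t)=\alpha/t$ and $\lambda(t)=\beta t^2$, with $\alpha,\beta,t_0>0$. Let $\theta\in\,]0,\min(1,\alpha)[$ be the smaller root of*
$$\beta(\alpha-\theta)(1-\theta)=\theta.\tag{1}$$

*(i) Every solution satisfies $\Phi_{\lambda(t)}(x(t))\to\inf\Phi$. If $S\ne\emptyset$, then*
$$\Phi_{\lambda(t)}(x(t))-\min\Phi=\mathcal O(t^{-2\theta}).$$
*For all $\alpha,\beta$, this rate is attained by a function of one variable.*

*(ii) Assume $\alpha>1$ and $(C)$. For almost every initial datum $(x_0,v_0)$, the solution is unique and satisfies*
$$\operatorname{dist}(x(t),S)\to0,\qquad\Phi_{\lambda(t)}(x(t))-\min\Phi=o(1/t^2),\qquad\|\dot x(t)\|=o(1/t).$$
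*For every initial datum, at least one solution has these properties.*

*(iii) Assume in addition that $\Phi-\min\Phi\ge\exp\big(-N\operatorname{dist}(\cdot,S)^{-\nu}\big)$ near $S$, with $N>0$ and $0<\nu<1$. Then for almost every initial datum the trajectory has finite length and converges to a global minimizer. This fails in general for $\nu=1$.*

No smoothness, definability or Łojasiewicz gradient inequality is assumed, and $\Phi$ may have any number of local minimizers. These are statements about the dynamics and not about complexity, since evaluating $P_\lambda$ is itself a global problem.

**1.1.3. Related work.** The tuning $\lambda(t)=\beta t^2$ is due to Attouch and Peypouquet [5]. Later developments, such as [4, 8, 14], concern convex functions or monotone operators. Without convexity, inertial dynamics are known to converge to critical points under the Kurdyka–Łojasiewicz property [7], and generically to local minimizers of Morse functions [12].

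The closest global result that we know is due to Heaton, Wu Fung and Osher [13], who use envelopes of large index in a first-order algorithm. They assume that $\Phi$ is continuous, that a compact sublevel set above the minimum contains no critical point outside $S$, and that the initial index is large enough. Their theorem gives convergence of the values, without a rate, and of a subsequence of iterates. To our knowledge, $(\mathrm{RIGS})_{\gamma,\lambda}$ has not been studied for general nonconvex functions.

In Part B we add to the energy a multiple of the derivative of the potential. This device is classical for the heavy ball under the Polyak–Łojasiewicz inequality, see [2, 16]. Here the envelope is not differentiable, and it satisfies such an inequality only up to an error which has to be controlled.

### 1.2. Organization of the paper

Part A deals with the values, for an arbitrary function $\Phi$. Part B deals with the trajectories. In both parts we first treat general parameters, and then specialize to $\gamma(t)=\alpha/t$, $\lambda(t)=\beta t^2$. Part C classifies the power laws. The appendices contain the facts on envelopes that we need and the analysis of the Cauchy problem.

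From now on we normalize $\inf\Phi=0$, and we set $p(t)=\exp\int_{t_0}^t\gamma(s)\,ds$.

# PART A: CONVERGENCE OF THE VALUES

## 2. SOLUTIONS AND PRELIMINARY ESTIMATES

A *solution* is a map $x\in\mathcal C^1([t_0,+\infty[,\mathcal H)$, with $\dot x$ locally Lipschitz, which satisfies $(\mathrm{RIGS})_{\gamma,\lambda}$ almost everywhere. It is *regular* if no convex hull is needed, that is,
$$\xi(t):=x(t)+\lambda(t)\big(\ddot x(t)+\gamma(t)\dot x(t)\big)\in P_{\lambda(t)}(x(t))\quad\text{for almost every }t.\tag{2}$$
It is *admissible* if it is a limit of regular solutions in $\mathcal C^1$ on compact intervals. The following tool is proved in Appendix B.

**Proposition 2.1.** *For every $(x_0,v_0)\in\mathcal H\times\mathcal H$ there is an admissible solution with $x(t_0)=x_0$ and $\dot x(t_0)=v_0$. For almost every $(x_0,v_0)$ there is only one solution, and it is regular.*

With a solution we associate the functions
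$$W=\frac12\|\dot x\|^2+\Phi_\lambda(x),\qquad U=\lambda\,\Phi_\lambda(x).$$
The function $U$ will play the role of the anchor $\frac12\|x-z\|^2$ of the convex theory.

**Lemma 2.2.** *The function $U$ is locally semiconcave. Hence its right derivative $\dot U$ is locally of bounded variation, and the singular part of the measure $d\dot U$ is nonpositive. For almost every $t$ and every $\xi\in P_{\lambda(t)}(x(t))$,*
$$\dot U=\langle x-\xi,\dot x\rangle+\dot\lambda\,\Phi(\xi),\tag{3}$$
$$\ddot U\le\|\dot x\|^2+\langle x-\xi,\ddot x\rangle+\ddot\lambda\,\Phi(\xi).\tag{4}$$

*Proof.* We have $U=\min_z u_z$, where $u_z(t)=\lambda(t)\Phi(z)+\frac12\|x(t)-z\|^2$. When $t$ ranges over a compact interval, the minimizing points $z$ remain in a bounded set on which $\Phi$ is bounded. The corresponding functions $u_z$ have uniformly bounded second derivatives. So $U(t)-Ct^2$ is concave on this interval for some $C$.

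For almost every $t$, both $\dot U$ and $\dot x$ are differentiable at $t$. Fix such a $t$ and $\xi\in P_{\lambda(t)}(x(t))$. The nonnegative function $u_\xi-U$ vanishes at $t$ and has a second-order expansion there. Therefore $\dot U(t)=\dot u_\xi(t)$ and $\ddot U(t)\le\ddot u_\xi(t)$. $\square$

**Proposition 2.3.** *Along every solution, $W$ is locally Lipschitz and, almost everywhere,*
$$\dot W\le-\gamma\|\dot x\|^2-\frac{\dot\lambda}2\|\ddot x+\gamma\dot x\|^2.\tag{5}$$

*Proof.* By (3), for almost every $t$ and every $g\in\frac1\lambda(x-P_\lambda(x))$,
$$\frac d{dt}\Phi_\lambda(x)=\frac d{dt}\frac U\lambda=\langle g,\dot x\rangle-\frac{\dot\lambda}2\|g\|^2 .$$
The right-hand side is concave in $g$, and $-(\ddot x+\gamma\dot x)$ is a convex combination of such vectors $g$. Thus
$$\frac d{dt}\Phi_\lambda(x)\le-\langle\ddot x+\gamma\dot x,\dot x\rangle-\frac{\dot\lambda}2\|\ddot x+\gamma\dot x\|^2,$$
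which is (5). $\square$

## 3. RATE OF CONVERGENCE OF THE VALUES

The next result uses only (5) and the inequality $\Phi_\lambda(x)\le\Phi(z)+\|x-z\|^2/(2\lambda)$.

**Theorem 3.1.** *Let $\theta\in\,]0,1[$. Suppose that, for $t\ge t_1$, we have $\dot\lambda(t)>0$ and*
$$(G_\theta)\qquad\gamma(t)\ \ge\ \frac\theta2\,\frac{\dot\lambda(t)}{\lambda(t)}+\frac{2\theta}{(1-\theta)\dot\lambda(t)} .$$
*Then every solution has the following properties.*

*(i) For every $z\in\operatorname{dom}\Phi$, the function*
$$\mathcal E_z=\lambda^\theta\Big[W-\Phi(z)+\frac\theta{1-\theta}\Big(\|\dot x\|^2+\frac{\|x-z\|^2}\lambda\Big)\Big]$$
*is nonincreasing on $[t_1,+\infty[$.*

*(ii) If $\lambda(t)\to+\infty$, then $W(t)\to0$.*

*(iii) If $S\neq\emptyset$, then $W(t)=\mathcal O(\lambda(t)^{-\theta})$.*

*Proof.* (i) Set
$$k=\frac\theta{1-\theta},\qquad u=\ddot x+\gamma\dot x,\qquad y=\frac{x-z}\lambda,\qquad Q=\|\dot x\|^2+\lambda\|y\|^2.$$
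Then $W-\Phi(z)\le Q/2$, and
$$\dot Q=2\langle u+y,\dot x\rangle-2\gamma\|\dot x\|^2-\dot\lambda\|y\|^2 .$$
Using (5) and the relation $\theta(\frac12+k)-k=-\frac\theta2$, we find
$$\begin{aligned}\lambda^{-\theta}\dot{\mathcal E}_z&\le\theta\frac{\dot\lambda}\lambda\Big(\frac12+k\Big)Q+\dot W+k\dot Q\\&\le(1+2k)\Big(\frac{\theta\dot\lambda}{2\lambda}-\gamma\Big)\|\dot x\|^2+\Big(2k\langle u,\dot x\rangle-\frac{\dot\lambda}2\|u\|^2\Big)+\Big(2k\langle y,\dot x\rangle-\frac{\theta\dot\lambda}2\|y\|^2\Big).\end{aligned}$$
The last two parentheses are at most $\frac{2k^2}{\dot\lambda}\|\dot x\|^2$ and $\frac{2k^2}{\theta\dot\lambda}\|\dot x\|^2$ respectively. Since $k(1+1/\theta)=1+2k$, we obtain
$$\lambda^{-\theta}\dot{\mathcal E}_z\le(1+2k)\Big(\frac{\theta\dot\lambda}{2\lambda}+\frac{2k}{\dot\lambda}-\gamma\Big)\|\dot x\|^2,$$
which is nonpositive by $(G_\theta)$.

(ii), (iii) By (i), we have $0\le W(t)\le\Phi(z)+\mathcal E_z(t_1)\lambda(t)^{-\theta}$ for $t\ge t_1$. For (ii), let $t\to+\infty$ and then take the infimum over $z$. For (iii), take $z\in S$. $\square$

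For $\gamma(t)=\alpha/t$ and $\lambda(t)=\beta t^2$, condition $(G_\theta)$ reads $\beta(\alpha-\theta)(1-\theta)\ge\theta$. This gives the following result.

**Corollary 3.2.** *Let $\gamma(t)=\alpha/t$ and $\lambda(t)=\beta t^2$ with $\alpha,\beta,t_0>0$, and let $\theta$ be the smaller root of (1). Every solution satisfies $W(t)\to0$. If $S\ne\emptyset$, then $W(t)=\mathcal O(t^{-2\theta})$.*

Any $\xi\in P_{\lambda(t)}(x(t))$ satisfies $\Phi(\xi)\le\Phi_{\lambda(t)}(x(t))\le W(t)$. So the same estimates hold for $\Phi$ itself at the proximal points. We now show that the exponent cannot be improved.

**Proposition 3.3.** *With the parameters of Corollary 3.2, there exist a function $\Phi$ on $\mathbb R$ with a unique minimizer, and a regular solution, such that*
$$\Phi(\xi(t))\sim\frac{1-\theta^2}{2\beta}\,t^{-2\theta},\qquad\Phi_{\lambda(t)}(x(t))\sim\frac1{2\beta}\,t^{-2\theta}.$$
*If $\alpha>1$, this happens for a nonempty open set of initial data.*

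*Proof.* Put $\kappa=1-\theta$ and $m=2\theta/\kappa$. Consider the convex function
$$\psi(z)=\frac{1-\theta^2}{2\beta}\Big(\frac{1+\theta}z\Big)^m\quad\text{for }z>0,\qquad\psi(z)=+\infty\quad\text{for }z\le0.$$
Let $\Phi$ coincide with $\psi$, except that $\Phi(-1)=0$. Then $S=\{-1\}$ and
$$\lambda\Phi_\lambda(x)=\min\big\{\lambda\psi_\lambda(x),\ \tfrac12(x+1)^2\big\}.\tag{6}$$

By homogeneity, $\lambda(t)\psi_{\lambda(t)}(x)=t^{2\kappa}g(xt^{-\kappa})$, where $g=\beta\psi_\beta$ is smooth and $0<g''<1$. Since $\beta\psi'(1+\theta)=-\theta$, the proximal point of $1$ for $\beta\psi$ is $1+\theta$. Hence $g(1)=\frac12$ and $g'(1)=-\theta$.

Write $x=t^\kappa+y$, and let primes on $y$ denote derivatives with respect to $\ln t$. Equation (1) says that $\beta\kappa(\kappa+\alpha-1)=\theta$. So the system associated with $\psi$ becomes
$$\beta y''+\beta(\alpha-1)y'+t^\kappa\big[g'(1+yt^{-\kappa})-g'(1)\big]=0 .$$
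It has the solution $y=0$. The last term equals $g''(1)y+\mathcal O(y^2)$ as $y\to0$, uniformly in $t\ge t_0$. If $\alpha>1$, Lyapunov's theorem on stability by the first approximation shows that $|y|<\frac12$ on $[t_0,+\infty[$ for all small initial data.

Whenever $|y|<\frac12$, we have
$$t^{2\kappa}g(1+yt^{-\kappa})\le\tfrac12t^{2\kappa}-\theta t^\kappa y+\tfrac12y^2<\tfrac12(t^\kappa+y+1)^2 .$$
Along these trajectories, the minimum in (6) is thus attained only by the first term. They are therefore regular solutions for $\Phi$. Finally $x(t)t^{-\kappa}\to1$, hence $\xi(t)t^{-\kappa}\to1+\theta$, and both equivalences follow. $\square$

Corollary 3.2 and Proposition 3.3 prove part (i) of the Main Theorem.

# PART B: CONVERGENCE OF THE TRAJECTORIES

## 4. CONVERGENCE TOWARD THE SET OF GLOBAL MINIMIZERS

In this section $\gamma$ is positive and of class $\mathcal C^1$. We set
$$E=\lambda W,\qquad\mu=\frac\gamma{1+\lambda\gamma^2}.$$
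We assume that there are $\delta\in\,]0,1]$, $M>0$ and $t_1\ge t_0$ such that, on $[t_1,+\infty[$,
$$(L_1)\quad\dot\lambda\le2(1-\delta)\gamma\lambda,\qquad\qquad(L_2)\quad|\dot\gamma|\le M\gamma^2,\quad\gamma\dot\lambda\le M,\quad\ddot\lambda\le M.$$

### 4.1. A strict Lyapunov function

The key estimate says that $E$ decays up to an error. This error is measured by the distance from $\xi(t)$ to a point where $\Phi$ is at most half as large.

**Proposition 4.1.** *Assume $(L_1)$ and $(L_2)$. There exist $c,C>0$, depending only on $\delta$ and $M$, with the following property. Let $x$ be a regular solution, let $t_1\le\tau\le t$, and let $\sigma\ge0$. Suppose that for almost every $s\in[\tau,t]$ there is $z\in\mathcal H$ such that*
$$\Phi(z)\le\tfrac12\Phi(\xi(s)),\qquad\|z-\xi(s)\|\le\sigma.\tag{7}$$
*Then*
$$E(t)\le3\,e^{-c\int_\tau^t\mu}\,E(\tau)+C\sigma^2.\tag{8}$$

*Proof.* Set $K=\frac\lambda2\|\dot x\|^2$ and $\phi=\lambda\Phi(\xi)$. Then $E=K+U$ and $U=\frac12\|x-\xi\|^2+\phi$.

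*Step 1: the coefficients.* Put $\rho=\lambda\gamma^2$, $b=\lambda\mu$ and $M'=M+2$. The assumptions give $\dot\lambda/\lambda\le\gamma\min(2,M/\rho)$, and a direct computation gives
$$\frac{\dot b}b=\frac1{1+\rho}\Big(\frac{\dot\lambda}\lambda+(1-\rho)\frac{\dot\gamma}\gamma\Big).$$
We therefore have
$$\frac{\dot\lambda}\lambda\le M'\mu,\qquad|\dot b|\le M'\gamma b,\qquad\mu\le\gamma,\qquad\gamma b\le1,\qquad\frac b{\sqrt\lambda}\le\sqrt{\frac\mu\gamma}.$$
By (3), $|\dot U|\le2\sqrt{KU/\lambda}+M'\mu\phi$. Consequently
$$\gamma b\,|\dot U|\le2\sqrt{\gamma K\cdot\mu U}+M'\mu\phi,\qquad b\,|\dot U|\le(1+M')E.\tag{9}$$

*Step 2: two differential inequalities.* From (2), (3) and $(L_1)$,
$$\dot E=\Big(\frac{\dot\lambda}2-\gamma\lambda\Big)\|\dot x\|^2+\frac{\dot\lambda}\lambda\phi\le-2\delta\gamma K+M'\mu\phi.\tag{10}$$
Next we apply (3) and (4) with the point $\xi$ given by (2). Regularity is essential here. We obtain
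$$\ddot U+\gamma\dot U\le\|\dot x\|^2-\frac{\|x-\xi\|^2}\lambda+(\ddot\lambda+\gamma\dot\lambda)\Phi(\xi)\le\frac2\lambda\big(K-U+(1+M)\phi\big).$$
Combining this with (9) and Young's inequality gives
$$\frac d{dt}(b\dot U)\le b(\ddot U+\gamma\dot U)+(1+M')\gamma b|\dot U|\le-\mu U+C_1(\gamma K+\mu\phi),\tag{11}$$
where $C_1$ depends only on $M$.

Let $\varepsilon=\min\{\delta,\ \delta/C_1,\ 1/(2+2M')\}$ and $L=E+\varepsilon b\dot U$. By (9), we have $\frac12E\le L\le\frac32E$ almost everywhere, hence everywhere by right continuity. Adding (10) to $\varepsilon$ times (11) yields
$$\dot L\le-\delta\gamma K-\varepsilon\mu U+(1+M')\mu\phi\le-\varepsilon\mu E+(1+M')\mu\phi.\tag{12}$$

*Step 3: the error term.* Let $z$ satisfy (7). Comparing $\xi$ with $z$ in the definition of $P_\lambda(x)$, we get
$$\tfrac12\phi\le\tfrac12\|x-z\|^2-\tfrac12\|x-\xi\|^2\le\sigma\|x-\xi\|+\tfrac12\sigma^2 .$$
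Since $\|x-\xi\|^2\le2E$, it follows that $(1+M')\phi\le\frac\varepsilon2E+C_2\sigma^2$, with $C_2$ depending only on $\delta$ and $M$. With $c=\varepsilon/3$, inequality (12) becomes
$$\dot L\le-c\mu L+C_2\mu\sigma^2\quad\text{almost everywhere on }[\tau,t].$$
By Lemma 2.2, the singular part of $dL$ is nonpositive. So the function $s\mapsto e^{c\int_\tau^s\mu}\big(L(s)-C_2\sigma^2/c\big)$ is nonincreasing on $[\tau,t]$, and (8) follows. $\square$

### 4.2. The convergence theorem

When $S\neq\emptyset$, define the nondecreasing function
$$\omega(a)=\sup\{\operatorname{dist}(z,S):\ \Phi(z)\le a\},\qquad a\ge0.$$
Under $(C)$, compactness and lower semicontinuity show that $\omega(a)$ is finite for small $a$, and that $\omega(a)\to0$ as $a\to0$. We call $\Phi$ *coercive* if all its sublevel sets are bounded.

**Theorem 4.2.** *Assume $(L_1)$, $(L_2)$ and*
$$(L_3)\qquad\lambda(t)\to+\infty,\qquad\int_{t_0}^{+\infty}\frac{\gamma(t)}{1+\lambda(t)\gamma(t)^2}\,dt=+\infty.$$
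*Suppose either that $\Phi$ is coercive, or that $(C)$ holds together with the hypothesis of Theorem 3.1 for some $\theta\in\,]0,1[$. Then every admissible solution satisfies*

*(i) $\Phi_{\lambda(t)}(x(t))=o(1/\lambda(t))$ and $\|\dot x(t)\|=o\big(1/\sqrt{\lambda(t)}\big)$;*

*(ii) $\operatorname{dist}(x(t),S)\to0$.*

*In particular, this holds for almost every initial datum.*

*Proof.* Along a regular solution, $\Phi(\xi(s))\le W(s)\le W(\tau)$ for almost every $s\ge\tau$. We may therefore take for $z$ in (7) a point of $S$ nearest to $\xi(s)$. This gives
$$E(t)\le3\,e^{-c\int_\tau^t\mu}E(\tau)+C\,\omega(a)^2\qquad\text{whenever }t\ge\tau\ge t_1\text{ and }a>W(\tau).\tag{13}$$
Property (13) is preserved under $\mathcal C^1$ convergence on compact intervals, so it holds for admissible solutions.

(i) There exist $\tau\ge t_1$ and $a>W(\tau)$ with $\omega(a)<+\infty$. This is clear if $\Phi$ is coercive, and it follows from Theorem 3.1 (ii) in the other case. By (13), $E$ is bounded, so $W=E/\lambda\to0$. We can now use (13) with any $a>0$, taking $\tau$ large. By $(L_3)$, we get $\limsup E\le C\omega(a)^2$. Letting $a\to0$ gives $E(t)\to0$, which is (i).

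(ii) For any $\xi\in P_\lambda(x)$, we have
$$\operatorname{dist}(x,S)\le\|x-\xi\|+\operatorname{dist}(\xi,S)\le\sqrt{2E}+\omega(W),$$
and the right-hand side tends to $0$. $\square$

For $\gamma(t)=\alpha/t$ and $\lambda(t)=\beta t^2$ with $\alpha>1$, conditions $(L_1)$–$(L_3)$ hold with $t_1=t_0$ and $\delta=1-1/\alpha$. Together with Proposition 2.1, this proves part (ii) of the Main Theorem.

**Remark 4.3.** None of the restrictions in that statement can be dropped.

- If $\Phi$ is the indicator function of $\{-1,1\}$, then $x\equiv0$ is a solution. So the conclusion cannot hold for all solutions.
- If $\Phi$ is the indicator function of $\{0\}$, the system reads $x''+(\alpha-1)x'+x/\beta=0$ in the variable $\ln t$. For $\alpha\le1$, no nonzero solution tends to $0$.
- Without $(C)$, the trajectories of Proposition 3.3 escape to infinity.

## 5. CONVERGENCE TOWARD A GLOBAL MINIMIZER

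In this section $\gamma(t)=\alpha/t$ and $\lambda(t)=\beta t^2$, with $\alpha>1$ and $\beta,t_0>0$. The exponential in (8) and (13) is then $(\tau/t)^{c'}$, where $c'>0$ depends only on $\alpha$ and $\beta$. Moreover
$$\|\dot x(t)\|\le\frac1t\sqrt{2E(t)/\beta}.\tag{14}$$

**Theorem 5.1.** *Assume $(C)$, and that $\int_0^{a_0}\omega(a)\frac{da}a<+\infty$ for some $a_0>0$. Then every admissible solution satisfies $\int_{t_0}^{+\infty}\|\dot x(t)\|\,dt<+\infty$ and converges to a point of $S$.*

*Proof.* By Theorem 4.2, $E$ is bounded, so $W(\sqrt t)<C_3/t$ for some $C_3>0$ and all large $t$. Apply (13) with $\tau=\sqrt t$ and $a=C_3/t$. We obtain
$$\sqrt{E(t)}=\mathcal O\big(t^{-c'/4}+\omega(C_3/t)\big).$$
By (14), $\|\dot x\|$ is integrable. The limit of $x(t)$ belongs to $S$ by Theorem 4.2 (ii). $\square$

Under $(C)$, the growth condition in part (iii) of the Main Theorem gives $\omega(a)\le\big(N/\ln(1/a)\big)^{1/\nu}$ for small $a$. So Theorem 5.1 applies when $\nu<1$. The case $\nu=1$ is settled by a spiral, in the tradition of the example of Palis and de Melo [15] for gradient flows.

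**Proposition 5.2.** *There exist $N>0$ and a function $\Phi$ on $\mathbb R^2$ with compact domain such that:*

*(i) $S$ is the unit circle, and $\Phi\ge\exp\big(-N/\operatorname{dist}(\cdot,S)\big)$ outside $S$;*

*(ii) for initial data in a nonempty open set, every regular solution accumulates at every point of $S$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and put $z(h)=(1+h)e^{i\ln h}$ for $0<h\le1$. Set $\Phi(z(h))=e^{-N/h}$, $\Phi=0$ on the unit circle, and $\Phi=+\infty$ elsewhere. This function is continuous on its compact domain, and (i) holds.

Given $h$, define $h'$ by $N/h'=N/h+1$. Then $\Phi(z(h'))\le\frac12\Phi(z(h))$ and
$$|z(h)-z(h')|\le(h-h')+2\ln(h/h')\le3h/N.$$
So every $\xi\in\operatorname{dom}\Phi$ lies within $3\operatorname{dist}(\xi,S)/N$ of a point where $\Phi\le\frac12\Phi(\xi)$.

The constants $c'$ and $C$ do not depend on $\Phi$. We choose successively $T>1$, $\varepsilon>0$ and $N$ such that
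$$3T^{-c'}\le\frac18,\qquad\sqrt{2/\beta}\;\varepsilon T\ln T\le\frac12,\qquad\sqrt2\,\varepsilon T\le\frac1{20},\qquad\frac{36C}{N^2}\le\frac{\varepsilon^2}8,\qquad\beta t_0^2e^{-N}<\varepsilon^2 .$$
Let $D(t)=\operatorname{dist}(x(t),S)$. The conditions $|x_0|>1$ and $E(t_0)<\varepsilon^2D(t_0)^2$ define an open set of initial data. It contains $x_0=z(1)$, $v_0=0$. Consider a regular solution starting in this set.

Suppose that $D(\tau)=D_0>0$ and $E(\tau)\le\varepsilon^2D_0^2$ at some time $\tau$. Since $W$ is nonincreasing, $E\le\varepsilon^2T^2D_0^2$ on $[\tau,T\tau]$. By (14), on this interval,
$$|D-D_0|\le\frac{D_0}2,\qquad|x-\xi|\le\sqrt{2E}\le\frac{D_0}{20}\le\frac D{10}\quad\text{for all }\xi\in P_\lambda(x).$$
Hence $\operatorname{dist}(\xi,S)\le2D_0$, and Proposition 4.1 applies with $\sigma=6D_0/N$. It gives
$$E(T\tau)\le\tfrac14\varepsilon^2D_0^2\le\varepsilon^2D(T\tau)^2 .$$
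By induction, $D>0$ and $|x-\xi|\le D/10$ for all $t\ge t_0$ and all $\xi\in P_{\lambda(t)}(x(t))$.

We can thus write $x=(1+D)e^{i\vartheta}$ with $\vartheta$ continuous. Every proximal point has the form $z(h)$ with $|h-D|\le D/10$, and it makes an angle less than $\pi/2$ with $x$. So $\vartheta-\ln D$ stays within $\frac\pi2+\ln\frac{10}9<\pi$ of $2\pi\mathbb Z$. Being continuous, it is bounded. By Theorem 4.2, $D(t)\to0$. Therefore $\vartheta(t)\to-\infty$, which proves (ii). $\square$

The proof of the Main Theorem is complete.

# PART C: APPLICATION TO POWER LAWS

## 6. THE PARAMETERS THAT MINIMIZE GLOBALLY

We take $\gamma(t)=\alpha t^q$ and $\lambda(t)=\beta t^r$, with $\alpha,\beta,t_0>0$, $q\ge-1$ and $r\ge0$. We assume $\alpha>1$ if $q=-1$. For these dampings, this amounts to the standing hypothesis $\int_{t_0}^{+\infty}ds/p(s)<+\infty$ of [3]. As in that paper, set
$$\Gamma(s,t)=p(s)\int_s^t\frac{du}{p(u)},\qquad\Gamma(s)=\Gamma(s,+\infty).$$
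By [3, Proposition 3.1], both $\Gamma(t)$ and $\frac1{p(t)}\int_{t_0}^tp(s)\,ds$ are equivalent to positive multiples of $t^{-q}$.

**Theorem 6.1.** *In the following statements, convergence is required for almost every initial datum.*

*(i) $\Phi_{\lambda(t)}(x(t))\to\inf\Phi$ for every $\Phi$ if and only if $r>0$ and $q+r\ge1$.*

*(ii) $\operatorname{dist}(x(t),S)\to0$ for every coercive $\Phi$ if and only if $r>0$ and $q+r\le1$.*

*(iii) $\operatorname{dist}(x(t),S)\to0$ for every $\Phi$ satisfying $(C)$ if and only if $r>0$ and $q+r=1$.*

*The conditions are sufficient in every dimension, and are already necessary for $d=1$.*

*Proof. Sufficiency.* Let $r>0$. If $q+r\ge1$, then $\dot\lambda/(\lambda\gamma)$ and $1/(\gamma\dot\lambda)$ are bounded. So $(G_\theta)$ holds for small $\theta$.

If $q+r\le1$, then $r\le2$, and $(L_1)$ and $(L_2)$ hold for large $t$. Moreover $\mu(t)$ is of order $\min(t^q,t^{-q-r})$, so $(L_3)$ holds. We conclude by Theorems 3.1 and 4.2.

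*Necessity.* By Proposition 2.1, it is enough to exhibit, in each excluded case, a set of initial data of positive measure from which some solution fails to converge as required.

*Case $r=0$.* Let $\Phi(0)=0$, $\Phi(a)=1$, and $\Phi=+\infty$ elsewhere. For $a$ large, $P_\beta(x)=\{a\}$ whenever $|x-a|\le1$. In this region, $\beta\dot x^2+(x-a)^2$ is nonincreasing. So trajectories starting near $(a,0)$ never leave it, and (i), (ii) and (iii) fail.

*Case $q+r>1$.* Let $\Phi$ be the indicator function of $\{0\}$, so that the system is linear. Choose $\tau$ with $I:=\int_\tau^{+\infty}\frac{\Gamma(s)}{\lambda(s)}\,ds<1$. The solution with $x(\tau)=1$ and $\dot x(\tau)=0$ satisfies
$$x(t)=1-\int_\tau^t\Gamma(s,t)\frac{x(s)}{\lambda(s)}\,ds.$$
As long as it is positive, it lies in $[1-I,1]$. It therefore stays in this interval for all $t\ge\tau$. The initial data for which $x(t)\to0$ thus form a proper subspace, and (ii) and (iii) fail.

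*Case $r>0$, $q+r<1$.* Choose $\varepsilon>0$ with $r(1+\varepsilon/2)<1-q$. Consider the convex function $\psi(z)=(1+z)^{-\varepsilon}$ on $\mathbb R_+$, extended by $+\infty$. Let $x$ solve the system associated with $\psi$, with $x_0>0$ and $v_0>0$. Then $x$ is increasing, its proximal point satisfies $x\le\xi\le x+\sqrt{2\lambda}$, and
$$x(t)\ge\int_{t_0}^t\Gamma(s,t)\,|\psi'(\xi(s))|\,ds.$$
If $x(t)\le2\sqrt{\lambda(t)}$, then $\xi(s)\le4\sqrt{\lambda(t)}$ for all $s\le t$, and so
$$2\sqrt{\lambda(t)}\,\big(1+4\sqrt{\lambda(t)}\big)^{1+\varepsilon}\ge\varepsilon\int_{t_0}^t\Gamma(s,t)\,ds=\varepsilon\int_{t_0}^t\frac1{p(u)}\int_{t_0}^up(s)\,ds\,du.$$
The left-hand side is of order $t^{r(1+\varepsilon/2)}$, and the right-hand side is of order $t^{1-q}$. Hence there is $T$, independent of $(x_0,v_0)$, such that $x(t)>2\sqrt{\lambda(t)}$ for $t\ge T$.

Put $a=2\sqrt{\lambda(T)}$. Let $\Phi=1+\psi$, except that $\Phi(-a)=0$. This function satisfies $(C)$. For every $t\ge t_0$,
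$$\frac{(x(t)+a)^2}{2\lambda(t)}>2\ge1+\psi_{\lambda(t)}(x(t)).$$
So $x$ is also a solution for $\Phi$. It satisfies $\Phi_{\lambda(t)}(x(t))\ge1$ and $\operatorname{dist}(x(t),S)\ge a$, and (i) and (iii) fail. $\square$

For $\gamma(t)=\alpha/t$, statement (iii) singles out $r=2$. The quadratic index, introduced in [5] to handle monotone operators, is thus the only power for which the trajectories approach the global minimizers of every function satisfying $(C)$.

## APPENDIX A. MOREAU ENVELOPES OF NONCONVEX FUNCTIONS

The following facts can be found in [17, Theorem 1.25 and Example 10.32].

The set $P_\lambda(x)$ is nonempty and compact. As a function of $(\lambda,x)$, the envelope $\Phi_\lambda(x)$ is continuous and $P_\lambda(x)$ has a closed graph. For $\xi\in P_\lambda(x)$ and $z\in\operatorname{dom}\Phi$,
$$2\lambda\Phi(\xi)+\|x-\xi\|^2\le2\lambda\Phi(z)+\|x-z\|^2 .$$
Hence $(t,x)\mapsto\partial\Phi_{\lambda(t)}(x)$ is upper semicontinuous, has compact convex values, and grows at most linearly in $x$ on compact time intervals.

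The function
$$x\mapsto\tfrac12\|x\|^2-\lambda\Phi_\lambda(x)=\sup_z\big\{\langle x,z\rangle-\tfrac12\|z\|^2-\lambda\Phi(z)\big\}$$
is finite and convex, and its subdifferential is $\operatorname{co}P_\lambda$. So $\operatorname{co}P_\lambda$ is monotone, and $P_\lambda(x)$ is a singleton for almost every $x$.

## APPENDIX B. THE CAUCHY PROBLEM

Proposition 2.1 belongs to the theory of almost everywhere defined flows. See [1, 9] for vector fields of bounded variation, and P.-L. Lions and B. Seeger's treatment of first-order one-sided Lipschitz fields [19], where the backward flow is also used. We give a direct proof.

We rely on classical results on inclusions $\dot X\in G(t,X)$, where $G$ is upper semicontinuous with nonempty compact convex values and linear growth; see [6, Chapters 1–2] and [10, §7]. On a compact interval, the set of solutions with a given initial datum is nonempty, compact and connected, and it depends upper semicontinuously on the datum. Moreover, uniform limits of solutions of $\dot X_n\in\overline{\operatorname{co}}\,G(t,B(X_n,1/n))$ are solutions. By Appendix A, these results apply to $X=(x,\dot x)$.

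*Proof of Proposition 2.1. Step 1: uniqueness on short intervals.* Let $m$ solve $\ddot m+\gamma\dot m+m/\lambda=0$ with $m(\tau)=0$ and $\dot m(\tau)=1$. Call $[\tau,T]$ *short* if $m>0$ on $]\tau,T]$. By continuous dependence, $[t_0,+\infty[$ has a locally finite subdivision into short intervals.

Let $w$ be the difference of two solutions on a short interval, with $w(\tau)=0$. The monotonicity of $\operatorname{co}P_\lambda$ gives $\langle\ddot w+\gamma\dot w+w/\lambda,w\rangle\ge0$. So $R=(\|w\|^2+\varepsilon^2)^{1/2}$ satisfies $\ddot R+\gamma\dot R+R/\lambda\ge0$. It follows that $p(\dot Rm-R\dot m)$ is nondecreasing. Its value at $\tau$ is $-p(\tau)\varepsilon$, whence $\frac d{dt}(R/m)\ge-\varepsilon/m^2$. Letting $\varepsilon\to0$, we see that $\|w\|/m$ is nondecreasing on $]\tau,T]$. Thus
$$\|\dot w(\tau)\|\le\frac{\|w(t)\|}{m(t)}\le\frac{\|w(T)\|}{m(T)}\qquad\text{for }\tau<t\le T.\tag{15}$$

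Fix the position $x(\tau)$. By (15), the map $\Psi:x(T)\mapsto\dot x(\tau)$ is well defined and Lipschitz on the set of attainable endpoints. Extend it to a Lipschitz map on $\mathcal H$. By the area formula [11], $\Psi^{-1}(v)$ is at most countable for almost every $v$. The endpoints of the solutions with $\dot x(\tau)=v$ form a connected subset of $\Psi^{-1}(v)$, hence a single point. By (15), these solutions coincide.

The initial data with several solutions form a Borel set, because the diameter of the solution set is upper semicontinuous. By Fubini's theorem, this set is negligible.

*Step 2: transport of null sets.* Mollify $\Phi_{\lambda(t)}$ in $x$ at scale $1/n$, and let $Z^n_t$ be the flow in $\mathcal H\times\mathcal H$ of the resulting equation. By Liouville's formula, its Jacobian is $p(t)^{-d}$.

Suppose that uniqueness on $[t_0,t]$ holds for all data in a Borel set of full measure. On this set, $Z^n_t$ converges pointwise to the continuous map $Z_t:(x_0,v_0)\mapsto(x(t),\dot x(t))$. By Fatou's lemma, for every open set $O$,
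$$\operatorname{meas}Z_t^{-1}(O)\le\liminf_{n\to\infty}\operatorname{meas}(Z^n_t)^{-1}(O)=p(t)^d\operatorname{meas}O.$$
So the preimage of a null set under $Z_t$ is null. Combining this with Step 1 along the subdivision, we obtain uniqueness on $[t_0,+\infty[$ for almost every initial datum.

*Step 3: regularity.* The pairs $(t,x)$ for which $P_{\lambda(t)}(x)$ is not a singleton form a Borel set, and all its $t$-sections are null. By Step 2, for each $t$, the set $P_{\lambda(t)}(x(t))$ is a singleton for almost every initial datum. By Fubini's theorem, for almost every initial datum it is a singleton for almost every $t$. The corresponding solution is regular.

Finally, every initial datum is a limit of such data. By compactness, a subsequence of the corresponding regular solutions converges in $\mathcal C^1$ on compact intervals. Its limit is an admissible solution. $\square$
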